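\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\renewcommand{\t}{^\top}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\opt}{\phi_{\rm opt}}
\DeclareMathOperator{\ld}{logdet}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Sensor Placement for Gaussian Processes with Constant D-Efficiency in $\softO(nk+k^3)$ Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

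\begin{document}
\maketitle

\begin{abstract}
Choosing $k$ of $n$ candidate sensors to maximize the Bayesian D-optimality criterion of a Gaussian process is NP-hard. Greedy selection costs $\bigO(nk^2)$ flops and is known to come within $\bigO(k\log k)$ of the optimal log-determinant. A convex relaxation due to Nikolov comes within $k+o(k)$, but it works with the whole covariance matrix. We give a randomized algorithm that, for any covariance matrix and any positive noise level, comes within $(1+\epsilon)k+1$ of the optimum with high probability. It evaluates $\softO(nk)$ entries and uses $\softO(nk+k^3)$ flops in exact arithmetic. The hidden factors are polynomial in $\log n$, $1/\epsilon$, and the double logarithm of the signal-to-noise ratio. The output also achieves a fraction $1-1/e-\epsilon$ of the optimum. The main tool computes all $n$ posterior variances given $k$ observations, to relative error $\epsilon$, at the same cost. We also prove two unconditional worst-case lower bounds for algorithms that access the covariance matrix by entries, for $k\ge2$ and $n\ge 9k$. Any bounded additive loss requires $\Omega(nk)$ entries, and for fixed $k$ a loss below $k/e-1$ requires $\Omega(n^2)$ entries.
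\end{abstract}

\section{Introduction}
When a spatial field is to be reconstructed from a few measurements, the quality of the reconstruction depends on where the sensors are put. If the field is modeled as a Gaussian process (GP), a standard way to choose $k$ out of $n$ candidate locations is to maximize the D-optimality criterion
\begin{equation}\label{eq:dopt}
 \phi_D(S):=\ld(\mat I_k+\eta^{-2}\mat K_{SS}),\qquad S\subseteq\{1,\dots,n\},\quad |S|=k .
\end{equation}
Here $\mat K$ is the covariance matrix of the candidates and $\eta^2>0$ is the noise variance. We write $\opt$ for the maximum and call $\opt-\phi_D(S)$ the \emph{loss} of $S$. The \emph{D-efficiency} of $S$ is $\exp(-\mathrm{loss}/k)$, so a loss of $\bigO(k)$ means constant D-efficiency.

In applications, $n$ is often too large for $\mat K$ to be formed. Chen, Ji, and Saibaba~\cite{cjs} therefore set the goal of maximizing~\eqref{eq:dopt} at a cost linear in $n$. They compute a Nystr\"om approximation of $\mat K$ and select sensors from its eigenvectors by the Golub--Klema--Stewart (GKS) method. Their fastest algorithms cost $\bigO(nk^2)$ flops, as greedy selection does, and they perform slightly better than greedy in several experiments. However, the losses guaranteed for their algorithms are of order $k\log n$ or larger, and the loss guaranteed for greedy is of order $k\log k$.

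This raises two questions. How close to optimal can an algorithm with cost linear in $n$ be? And is the cost $nk^2$, which comes from forming a Cholesky factor with $n$ rows, needed at all? We show that the worst-case answer to the first question is a loss of order $k$, and that this loss can be attained without forming the factor.

\subsection{Contributions and Outline of Paper}
All costs are for exact arithmetic with access to individual entries of $\mat K$. The notation $\softO$ hides factors polynomial in $\log(2n/\delta)$, $1/\epsilon$, and $\log\log(16+s)$, where $\delta$ is the failure probability and $s:=\eta^{-2}\max_xK_{xx}$ is the signal-to-noise ratio. The contributions are as follows.
\begin{itemize}
\item \textbf{Posterior variances (\Cref{ssec:var}):} Given $m$ noisy observations, we estimate the posterior variance at all $n$ candidates to relative error $\epsilon$, with high probability, in $\softO(nm+m^3)$ flops. The usual formula takes $\bigO(nm^2+m^3)$ flops.
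\item \textbf{Reweighted GKS (\Cref{ssec:rgks}):} We give a randomized algorithm with loss at most $(1+\epsilon)k+1$ that evaluates $\softO(nk)$ entries and uses $\softO(nk+k^3)$ flops. For $n\gg k$, this matches the best known polynomial-time loss~\cite{nikolov} up to the term $\epsilon k+1$.
\item \textbf{Faster greedy selection (\Cref{ssec:greedy}):} At the same cost we achieve $(1-1/e-\epsilon)\opt$ with high probability, which is the more useful guarantee when the noise is large.
\item \textbf{Lower bounds (\Cref{ssec:lower}):} For $k\ge2$ and $n\ge9k$, any bounded loss requires $nk/36$ entry evaluations in the worst case over covariance matrices. Our cost is thus optimal up to the hidden factors when also $n\ge k^2$. For fixed $k$, a loss below $k/e-1$ requires $\Omega(n^2)$ entry evaluations.
\end{itemize}
\Cref{sec:background} gives the background, and \Cref{sec:proofs} contains the proofs. The results are theoretical. We have not optimized constants, and we report no numerical experiments.

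\subsection{Related work}
Problem~\eqref{eq:dopt} is a case of maximum entropy sampling, which is NP-hard~\cite{klq}. There is a constant $c>1$ such that it is NP-hard to approximate the largest $k\times k$ principal minor of a positive semidefinite matrix within a factor $c^k$~\cite{cmi13,disumma}. Greedy selection achieves $(1-1/e)\opt$~\cite{nwf}, has loss at most $2\log k!$~\cite{cmi09,ers}, and can be implemented in $\bigO(nk^2)$ flops~\cite{czz}. Stochastic greedy~\cite{lazier} evaluates only $\bigO(n\log(1/\epsilon))$ marginal gains, but each of them costs $\bigO(k^2)$ flops. The known loss bound for exchange algorithms is also of order $k\log k$~\cite{lixie}.

The closest earlier result is due to Nikolov~\cite{nikolov}, who obtained loss $k+o(k)$ by solving a convex program built from a factorization of the whole matrix. Li and Xie~\cite{lixie} refined the bound and solved the program by a Frank--Wolfe method, whose iteration bound depends polynomially on the conditioning. Recent work obtains loss $\bigO(k)$ under partition constraints as well~\cite{bansalxu}. The leading constant in our loss is Nikolov's; what is new is the cost at which it is obtained.

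If the matrix has rank $k$ and a factor is given, Nikolov's program is the John ellipsoid problem. This can be solved quickly by reweighting with leverage scores~\cite{ccly,wy}. For a kernel matrix no factor is available, and the corresponding scores are posterior variances, or ridge leverage scores. Musco and Musco~\cite{mm} approximate ridge leverage scores from $\softO(nk)$ entries in $\softO(nk^2)$ flops. Lanczos methods~\cite{love} give posterior variances quickly in practice, but without a worst-case relative error bound.

We use several known ideas. Alternating between sampling and reweighting goes back to Clarkson~\cite{clarkson}. Our leave-one-out arguments follow Cohen et al.~\cite{uniform}. The variance estimator combines stochastic diagonal estimation~\cite{bks} with the removal of a low-rank part, as in Hutch++ and Diag++~\cite{hutchpp,diagpp}. Those methods multiply by the whole matrix, which here would require $n^2$ entries. Our greedy variant uses the decreasing thresholds of Badanidiyuru and Vondr\'ak~\cite{bv} and a filtering step like that of adaptive sequencing~\cite{brs}.

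\section{Background}\label{sec:background}
This section fixes notation and recalls posterior variances and volume sampling.

\subsection{Notation}
Matrices and vectors are written in bold, $[n]:=\{1,\dots,n\}$, and logarithms are natural unless a base is shown. A \emph{list} of indices may contain repetitions. For lists $I,J$, the matrix $\mat A_{IJ}$ has the rows $I$ and the columns $J$ of $\mat A$, and a colon stands for all indices. We write $\mat A\preceq\mat B$ for the Loewner order.

\paragraph{Cost model} An arithmetic operation, a comparison, a square root, a logarithm, and a uniform or Gaussian random number each count as one flop. As in~\cite{cjs}, the eigendecomposition of a symmetric $m\times m$ matrix counts as $\bigO(m^3)$ flops. Evaluations of entries of $\mat K$ are counted separately.

\subsection{Gaussian Processes and the D-Optimality Criterion}
Let $\mat A\succeq\mat 0$ be an $n\times n$ covariance matrix. Suppose that the process is observed at a list $Y$ of $m$ locations, with independent noise of variance $\tau>0$. Write $\mat A=\mat V\t\mat V$, let $\vec v_x$ be the columns of $\mat V$, and put $\mat M_Y:=\sum_{y\in Y}\vec v_y\vec v_y\t$. By the Woodbury identity, the posterior covariance is
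\begin{equation}\label{eq:post}
 \mat\Sigma:=\mat A-\mat A_{:Y}(\mat A_{YY}+\tau\mat I)^{-1}\mat A_{Y:}=\tau\,\mat V\t(\mat M_Y+\tau\mat I)^{-1}\mat V .
\end{equation}
The factor $\mat V$ is used only in the analysis. The matrices $\mat M_Y$ and $\mat A_{YY}$ have the same nonzero eigenvalues, so
\begin{equation}\label{eq:range}
 A_{xx}/R\le\Sigma_{xx}\le A_{xx},\qquad R:=1+\trace(\mat A_{YY})/\tau .
\end{equation}

We put $\mat C:=\mat I_n+\eta^{-2}\mat K$, so that $\phi_D(S)=\ld\mat C_{SS}$, and we use this formula for sets of any size. For $x\notin S$, the \emph{gain} of $x$ is
\begin{equation}\label{eq:gain}
 \Delta_x(S):=\phi_D(S\cup\{x\})-\phi_D(S)=\log(1+\eta^{-2}\Sigma_{xx}),
\end{equation}
where $\mat\Sigma$ is formed with $\mat A=\mat K$, $Y=S$, and $\tau=\eta^2$. We set $\Delta_x(S)=0$ for $x\in S$. Gains are nonnegative and do not increase as $S$ grows.

\subsection{Volume Sampling}\label{ssec:volume}
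Let $\mat B\succeq\mat 0$ be $N\times N$ with rank at least $k$. \emph{Volume sampling} draws a set $I\subseteq[N]$ of size $k$ with probability proportional to $\det\mat B_{II}$. After one eigendecomposition of $\mat B$, an exact sample can be drawn in $\bigO(Nk^2)$ flops~\cite{hkpv,kt}. First, choose $k$ eigenvectors with probability proportional to the product of their eigenvalues. Then apply pivoted QR to the transpose of this $N\times k$ matrix, drawing each pivot with probability proportional to its squared residual norm. Volume sampling is thus a randomized form of the GKS step.

\section{Proposed Methods}\label{sec:methods}
We first state the main result and then describe the three algorithms behind it.

\begin{theorem}\label{thm:main}
Let $\mat K\succeq\mat 0$ be $n\times n$, and let $\eta>0$, $1\le k\le n$, and $\epsilon,\delta\in(0,1)$. There is a randomized algorithm that evaluates $\softO(nk)$ entries of $\mat K$, uses $\softO(nk+k^3)$ flops, and returns a set $S$ of size $k$ such that, with probability at least $1-\delta$,
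\[
 \phi_D(S)\ \ge\ \max\bigl\{\opt-(1+\epsilon)k-1,\ (1-1/e-\epsilon)\,\opt\bigr\}.
\]
\end{theorem}
\begin{proof}
If $n=k$, there is nothing to choose. If $n=k+1$, omit an index maximizing $[\mat C^{-1}]_{xx}$, which is optimal by Cramer's rule. Otherwise, apply \Cref{thm:rgks,thm:greedy} below with failure probability $\delta/2$ each, and return the better design.
\end{proof}

The additive guarantee also applies to maximum entropy sampling for any positive definite matrix $\mat A$ with a known bound $\mat A\succeq\lambda\mat I\succ\mat 0$. To see this, take $\mat K=\mat A-\lambda\mat I$ and $\eta^2=\lambda$. The cost depends on $\lambda$ only through a double logarithm.

\subsection{Estimating All Posterior Variances}\label{ssec:var}
The diagonal of~\eqref{eq:post} is a difference of two terms that can each be $R$ times larger than the result. Sketching the second term therefore does not give a small relative error. Instead, we apply a stochastic estimator to diagonal blocks of $\mat\Sigma$ of size $m$. A block can be multiplied by a vector in $\bigO(m^2)$ flops, and the cancellation takes place exactly inside this product. Two further steps control the variance of the estimator: a rescaling, and the removal of a Nystr\"om approximation built from uniformly chosen columns.

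Indices with $A_{xx}=0$ have zero variance and are discarded. If $m=0$ or $m\ge n$, we evaluate the diagonal of~\eqref{eq:post} directly. So assume that $1\le m<n$. Given a positive diagonal matrix $\mat D$, put $\mat B:=\mat D^{-1/2}\mat\Sigma\mat D^{-1/2}$. A \emph{probe} with scaling $\mat D$ consists of the following steps.
\begin{enumerate}
\item Draw a list $J$ of $m$ independent uniform indices, and factor $\mat I+\mat B_{JJ}=\mat L\mat L\t$. Define $\mat H:=\mat B_{:J}\mat L^{-\top}$ and $\mat F:=\mat B-\mat H\mat H\t$. The matrices $\mat B$, $\mat H$, and $\mat F$ are not formed.
\item Cut a uniformly random ordering of $[n]$ into $\lceil n/m\rceil$ consecutive blocks of size at most $m$.
\item Draw standard Gaussian vectors $\boldsymbol\xi\in\mathbb R^m$ and $\boldsymbol\zeta\in\mathbb R^n$. Compute $\vec a=\mat H\boldsymbol\xi$, and compute $\vec c_G=\mat F_{GG}\boldsymbol\zeta_G$ for each block $G$.
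\item For every $x$, return $X_x:=a_x^2+\zeta_xc_x$ and $X'_x:=a_x^2+|c_x|$.
\end{enumerate}
The value $X_x$ is an unbiased estimate of $B_{xx}$. The value $X'_x$ is used to improve the scaling, as shown in \Cref{alg:var}.

\begin{algorithm}[!ht]
\caption{Posterior Variance Estimation}\label{alg:var}
\begin{algorithmic}[1]
\Require Entries of $\mat A$, list $Y$ of $m$ indices, noise variance $\tau$, parameters $\epsilon,\delta$
\Ensure Estimates $\wh\sigma_x^2$ of $\Sigma_{xx}$ for all $x\in[n]$
\State Compute $(\mat A_{YY}+\tau\mat I)^{-1}$; set $\mat D\gets\diag(\mat A)$ and $\ell\gets\lceil\log_2\log_2(2R)\rceil$
\For{$j=1,\dots,\ell$}
 \State Draw $\bigO(\log(2n(\ell+1)/\delta))$ independent probes with scaling $\mat D$
 \State $D_{xx}\gets D_{xx}\min\{1,\,32\cdot\mathrm{median}(X'_x)\}$ for all $x$
\EndFor
\State Draw $\bigO(\epsilon^{-2}\log(2n/\delta))$ independent probes with scaling $\mat D$
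\State $\wh b_x\gets$ median of means of the values $X_x$, for all $x$
\State $\wh\sigma_x^2\gets D_{xx}\max\{\wh b_x,0\}/(1-\epsilon/3)$ for all $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:var}
Let $\mat A\succeq\mat 0$, $\tau>0$, and $\epsilon,\delta\in(0,1)$, and let $Y$ be a list of $m\ge1$ indices. With probability at least $1-\delta$, \Cref{alg:var} satisfies
\[
 \Sigma_{xx}\le\wh\sigma_x^2\le(1+\epsilon)\Sigma_{xx}\qquad\text{for all }x\in[n].
\]
It evaluates $\bigO(nm\nu)$ entries of $\mat A$ and uses $\bigO((nm+m^3)\nu)$ flops, where $\nu:=(\epsilon^{-2}+\ell)\log(2n(\ell+1)/\delta)$ and $\ell=\lceil\log_2\log_2(2R)\rceil$.
\end{theorem}
\begin{proof}
See \Cref{ssec:varproof}.
\end{proof}

No decay of the eigenvalues of $\mat A$ is assumed. The method reads covariances between pairs of unobserved locations, although these do not appear in the formula for $\Sigma_{xx}$.

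\subsection{Reweighted GKS}\label{ssec:rgks}
The leading eigenvectors of $\mat K$ depend on how often similar candidates are repeated, and this can mislead the GKS method. For example, let $\eta=1$, and let $\mat K$ be block diagonal with $k$ all-ones blocks of size $N$ and one block $(N/2)\mat I_k$. The leading $k$ eigenvectors are supported on the all-ones blocks, so GKS picks one sensor from each of them. Its loss is at least $k\log(N/4)$, although $n=k(N+1)$.

We remove this effect by reweighting the candidates. In each round, \Cref{alg:rgks} draws a small sample according to the current weights. It conditions on this sample with an artificial noise level, chosen so that the sample has effective dimension $k$. It then raises the weights of the candidates that remain poorly predicted. At the end, a randomized GKS step is applied to the pooled samples. The first $k+2$ candidates are included in every sample only to ensure sufficient rank.

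\begin{algorithm}[!ht]
\caption{Reweighted GKS}\label{alg:rgks}
\begin{algorithmic}[1]
\Require Entries of $\mat C=\mat I+\eta^{-2}\mat K$, number of sensors $k\le n-2$, parameters $\epsilon,\delta$
\Ensure Sensor indices $S$
\State $q\gets\lceil8/\epsilon\rceil$, \ $\gamma\gets1/q$, \ $m\gets q(k+1)-1$, \ $T\gets\lceil q^3\log(3n/\delta)\rceil$
\State $w_x\gets1$ for all $x\in[n]$
\For{$t=1,\dots,T$}
 \State $Y_t\gets(1,\dots,k+2)$ followed by $m$ independent draws from $\vec w/\|\vec w\|_1$
 \State Find $\tau_t>0$ with $\sum_i\lambda_i/(\lambda_i+\tau_t)=k$, for the eigenvalues $\lambda_i$ of $\mat C_{Y_tY_t}$
 \State Compute $\wh\sigma_x^2$ by \Cref{alg:var} with inputs $\mat C$, $Y_t$, $\tau_t$, $\gamma$, $\delta/(3T)$
 \State $w_x\gets w_x\bigl(1+\gamma\,\wh\sigma_x^2/(\wh\sigma_x^2+\tau_t)\bigr)$ for all $x$
\EndFor
\State $Y\gets$ concatenation of $Y_1,\dots,Y_T$
\State Draw $\lceil q\log(3/\delta)\rceil$ volume samples of size $k$ from $\mat C_{YY}$
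\State $S\gets$ the sampled set of candidates with the largest $\phi_D$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rgks}
Under the assumptions of \Cref{thm:main}, and for $n\ge k+2$, \Cref{alg:rgks} returns $k$ distinct indices with
\[
 \phi_D(S)\ge\opt-(1+\epsilon)k-1
\]
with probability at least $1-\delta$. It evaluates $\softO(nk)$ entries and uses $\softO(nk+k^3)$ flops.
\end{theorem}
\begin{proof}
See \Cref{ssec:rgksproof}.
\end{proof}

The D-efficiency is therefore at least $e^{-1-\epsilon-1/k}$, whatever the values of $n$, $\mat K$, and $\eta$. The number of rounds $T$ does not depend on $k$, whereas greedy selection makes $k$ sequential passes over the candidates.

\subsection{Greedy Approaches}\label{ssec:greedy}
An additive bound says little when $\opt$ is smaller than $k$. For that regime we use \Cref{thm:var} to accelerate greedy selection. \Cref{alg:greedy} refreshes the estimates of all gains only occasionally, and it checks individual candidates exactly in between.

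\begin{algorithm}[!ht]
\caption{Threshold Greedy with Variance Estimates}\label{alg:greedy}
\begin{algorithmic}[1]
\Require Entries of $\mat K$, noise variance $\eta^2$, number of sensors $k$, parameters $\epsilon,\delta$
\Ensure Sensor indices $S$ (the algorithm stops as soon as $|S|=k$)
\State $\gamma\gets\epsilon/2$, \ $j_*\gets\lceil\log_{1+\gamma}(k/\gamma)\rceil$, \ $S\gets\emptyset$
\State $P\gets(j_*+1)(\lfloor\log_2n\rfloor+2)$, \ $r\gets\lceil\log_2(2(k+P)/\delta)\rceil$
\For{$j=0,\dots,j_*$}
 \State $\theta\gets(1+\gamma)^{-j}\log(1+s)$, \ $U\gets[n]$
 \For{$\lfloor\log_2n\rfloor+2$ passes}
  \State Compute $\wh\sigma_x^2$ by \Cref{alg:var} with inputs $\mat K$, $S$, $\eta^2$, $\gamma$, $\delta/(2P)$
  \State Delete from $U$ all $x\in S$ and all $x$ with $\log(1+\eta^{-2}\wh\sigma_x^2)<\theta$
  \While{$U\ne\emptyset$ and this pass has not had $r$ consecutive rejections}
   \State Draw $x$ uniformly from $U$ and compute $\Delta_x(S)$
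   \State Add $x$ to $S$ if $\Delta_x(S)\ge\theta/(1+\gamma)$; otherwise reject it
  \EndWhile
 \EndFor
\EndFor
\State Add arbitrary candidates until $|S|=k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Under the assumptions of \Cref{thm:main}, \Cref{alg:greedy} satisfies $\phi_D(S)\ge(1-1/e-\epsilon)\opt$ with probability at least $1-\delta$. It evaluates $\softO(nk)$ entries and uses $\softO(nk+k^3)$ flops. (If $\mat K=\mat 0$, any set is returned.)
\end{theorem}
\begin{proof}
See \Cref{ssec:greedyproof}.
\end{proof}

\subsection{Lower Bounds}\label{ssec:lower}
The following bounds apply to adaptive randomized algorithms with unlimited computation. They assume only that $\mat K$ is accessed through its entries.

\begin{theorem}\label{thm:lower}
Let $2\le k\le n$, $\eta=1$, and $L\ge0$. Suppose that an algorithm evaluates at most $Q$ entries and has loss at most $L$ with probability at least $1/2$, for every $n\times n$ matrix $\mat K\succeq\mat 0$ with constant diagonal.
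\begin{enumerate}
\item If $n\ge9k$, then $Q\ge nk/36$. This holds even if the guarantee is required only for matrices with $s=e^{L+1}$.
\item If $L<r\log(k/r)$ for some integer $1\le r<k$, and in particular if $L<k/e-1$, then $Q\ge\frac12\lfloor n/k\rfloor^2-\binom k2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \Cref{ssec:lowerproof}.
\end{proof}

For $L=(1+\epsilon)k+1$, the matrices in the first part have $\log\log s=\bigO(\log k)$. On these matrices, for fixed $\epsilon$ and $\delta$, the number of entries in \Cref{thm:main} is within a polylogarithmic factor of the lower bound. The second part shows that a loss of order $k$ is unavoidable for algorithms that read a number of entries linear in $n$.

\subsection{Summary and comparison of computational costs}
\Cref{tab:cost} compares the guarantees. The two GKS rows follow from Corollary~1 and Theorem~4 of~\cite{cjs}, with strong rank-revealing QR and a fixed parameter $f>1$.

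\begin{table}[!ht]
\centering
\begin{tabular}{c|c|c|c}
Algorithm & Entries & Flops & Bound on loss\\ \hline
Conceptual GKS~\cite{cjs} & $\bigO(n^2)$ & $\bigO(n^3\log n)$ & $\bigO(k\log n)$\\
CholeskyGKS~\cite{cjs} & $\bigO(nk)$ & $\bigO(nk^2\log n)$ & $\bigO(k^2+k\log n)$\\
Efficient greedy~\cite{czz,cmi09} & $\bigO(nk)$ & $\bigO(nk^2)$ & $2\log k!$\\
Convex relaxation~\cite{nikolov} & $\bigO(n^2)$ & polynomial & $k+o(k)$\\ \hline
Reweighted GKS & $\softO(nk)$ & $\softO(nk+k^3)$ & $(1+\epsilon)k+1$
\end{tabular}
\caption{Costs and worst-case losses for $n$ candidates and $k$ sensors. The last bound holds with probability at least $1-\delta$.}\label{tab:cost}
\end{table}

\section{Proofs}\label{sec:proofs}
\Cref{ssec:addl} collects the facts that we need. The remaining subsections prove \Cref{thm:var,thm:rgks,thm:greedy,thm:lower}.

\subsection{Additional Background}\label{ssec:addl}
\paragraph{Quadratic forms} For $\mat N\succ\mat 0$ and $\vec v\ne\vec 0$,
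\begin{align}
 (\mat N+\vec v\vec v\t)^{-1}\vec v&=\frac{\mat N^{-1}\vec v}{1+\vec v\t\mat N^{-1}\vec v},\label{eq:sm}\\
 \frac1{\vec v\t\mat N^{-1}\vec v}&=\min\{\vec u\t\mat N\vec u:\vec u\t\vec v=1\}.\label{eq:min}
\end{align}
By~\eqref{eq:min}, the map $\mat N\mapsto1/(\vec v\t\mat N^{-1}\vec v)$ is monotone and superadditive.

\paragraph{Low-rank determinants} Let $\mat X\succeq\mat 0$ be $k\times k$ with rank at most $\rho$, where $1\le\rho\le k$, and let $c>0$. By concavity of the logarithm,
\begin{equation}\label{eq:amgm}
 \ld(c\mat I+\mat X)\le\rho\log(c+\trace(\mat X)/\rho)+(k-\rho)\log c .
\end{equation}

\paragraph{Hoeffding's comparison theorem} Let $Z$ be a sum of $N$ independent Bernoulli variables whose mean $\E Z=k$ is an integer with $0<k<N$. By~\cite[Theorem 5]{hoeffding}, $\Prob\{Z=k\}$ is smallest when all the success probabilities are equal. Hence
\begin{equation}\label{eq:hoeff}
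 \Prob\{Z=k\}\ge\binom Nk\Bigl(\frac kN\Bigr)^k\Bigl(1-\frac kN\Bigr)^{N-k}\ge\binom Nk\Bigl(\frac k{eN}\Bigr)^k .
\end{equation}

\paragraph{Effective dimension} For $\mat M\succeq\mat 0$, put $d(\mat M,\tau):=\trace[\mat M(\mat M+\tau\mat I)^{-1}]$. This decreases from $\rank(\mat M)$ to $0$ as $\tau$ runs over $(0,\infty)$. For $0<j<\rank(\mat M)$, let $\tau^{(j)}(\mat M)$ be the unique solution of $d(\mat M,\tau)=j$.

\begin{lemma}\label{lem:tau}
Let $\mat M,\mat M_1,\dots,\mat M_T\succeq\mat 0$ have rank at least $k+2$, and let $\vec v$ be any vector. Then
\[
 \tau^{(k+1)}(\mat M+\vec v\vec v\t)\le\tau^{(k)}(\mat M),\qquad
 \tau^{(k)}\Bigl(\sum_t\mat M_t\Bigr)\ge\sum_t\tau^{(k)}(\mat M_t).
\]
\end{lemma}
\begin{proof}
With $\mat N=\mat M+\tau\mat I$, the Sherman--Morrison formula gives
\[
 d(\mat M+\vec v\vec v\t,\tau)-d(\mat M,\tau)=\frac{\tau\,\vec v\t\mat N^{-2}\vec v}{1+\vec v\t\mat N^{-1}\vec v}\le1 .
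\]
Taking $\tau=\tau^{(k)}(\mat M)$ proves the first claim. Next, $d(\mat M,\tau)$ is a concave function of $\mat M/\tau$, because $\mat X\mapsto\trace(\mat I+\mat X)^{-1}$ is convex. With $\tau_t=\tau^{(k)}(\mat M_t)$, the matrix $\sum_t\mat M_t/\sum_t\tau_t$ is a convex combination of the matrices $\mat M_t/\tau_t$. Thus $d(\sum_t\mat M_t,\sum_t\tau_t)\ge k$, which proves the second claim.
\end{proof}

\subsection{Bounds for Posterior Variance Estimation}\label{ssec:varproof}
We first analyze a single probe.

\begin{lemma}\label{lem:probe}
Suppose that $B_{yy}\le1$ for all $y$. Fix $x$ and put $b:=B_{xx}$. Then
\[
 \E X_x=b,\quad\operatorname{Var}X_x\le3b,\quad
 \Prob\{X'_x<b/32\}\le\tfrac15,\quad\Prob\{X'_x>10\sqrt b\}\le\tfrac15 .
\]
\end{lemma}
\begin{proof}
Write $\mat B=\mat Z\t\mat Z$, with columns $\vec z_y$ of norm at most $1$. Let $J=(y_1,\dots,y_m)$. By the Woodbury identity,
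\[
 \mat F=\mat Z\t\Bigl(\mat I+\sum_{i=1}^m\vec z_{y_i}\vec z_{y_i}\t\Bigr)^{-1}\mat Z\succeq\mat 0 .
\]
Draw one more independent uniform index $y_{m+1}$, and put $\mat W:=\sum_{i=1}^{m+1}\vec z_{y_i}\vec z_{y_i}\t$. By~\eqref{eq:sm} and $\|\vec z_{y_{m+1}}\|_2\le1$,
\[
 |F_{x,y_{m+1}}|\le2\,|\vec z_x\t(\mat I+\mat W)^{-1}\vec z_{y_{m+1}}| .
\]
The indices $y_1,\dots,y_{m+1}$ are exchangeable, and $\mat W$ is symmetric in them. Therefore
\begin{equation}\label{eq:flat}
 \frac1n\sum_y\E F_{xy}^2\le\frac4{m+1}\,\E\bigl[\vec z_x\t(\mat I+\mat W)^{-1}\mat W(\mat I+\mat W)^{-1}\vec z_x\bigr]\le\frac b{m+1},
\end{equation}
where we used $\lambda/(1+\lambda)^2\le1/4$.

Let $G$ be the block containing $x$, and put $\omega:=\sum_{y\in G\setminus\{x\}}F_{xy}^2$. The blocks are independent of $J$, and each $y\ne x$ lies in $G$ with probability at most $(m-1)/(n-1)\le m/n$. So~\eqref{eq:flat} gives $\E\omega\le b$.

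Now condition on $J$ and on the blocks. Put $\alpha:=[\mat H\mat H\t]_{xx}$ and $\beta:=F_{xx}$. These are nonnegative and $\alpha+\beta=b$. In distribution, $a_x=\sqrt\alpha\,g_1$ and $c_x=\beta\zeta_x+\sqrt\omega\,g_2$, where $g_1,g_2,\zeta_x$ are independent standard Gaussians. The conditional mean of $X_x$ is thus $b$, and its conditional variance is $2\alpha^2+2\beta^2+\omega\le2b^2+\omega$. Averaging proves the first two claims, since $b\le1$.

The conditional mean of $X'_x$ is at most $\alpha+\sqrt{\beta^2+\omega}\le b+\sqrt\omega$. Hence $\E X'_x\le2\sqrt b$, and Markov's inequality gives the fourth claim. For the third, a standard Gaussian $g$ satisfies $\Prob\{|g|<u\}\le0.8u$. If $\alpha\ge b/2$, then $a_x^2<b/32$ has conditional probability at most $0.8/4$. Otherwise $c_x$ has standard deviation at least $\beta\ge b/2$, and $|c_x|<b/32$ has conditional probability at most $0.8/16$.
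\end{proof}

\begin{proof}[Proof of \Cref{thm:var}]
The direct evaluation for $m\ge n$ is within the stated cost, so let $m<n$. The proof has three steps.

\paragraph{Step 1: Rescaling} Put $\rho_x:=D_{xx}/\Sigma_{xx}=1/B_{xx}$. Initially $1\le\rho_x\le R$, by~\eqref{eq:range}. Suppose that all $\rho_x\ge1$ at the start of an iteration. By \Cref{lem:probe} and a Chernoff bound, with probability at least $1-\delta/(\ell+1)$ every median lies in $[B_{xx}/32,\,10\sqrt{B_{xx}}]$. The updated ratios then satisfy
\[
 1\le\rho'_x\le320\sqrt{\rho_x},\qquad\text{so that}\qquad\rho'_x/320^2\le(\rho_x/320^2)^{1/2}.
\]
After $\ell$ successful iterations, $1\le\rho_x\le320^2R^{2^{-\ell}}\le2\cdot320^2$ for all $x$.

\paragraph{Step 2: Final estimate} Now $B_{xx}$ is bounded below by an absolute constant, so $\operatorname{Var}X_x=\bigO(B_{xx}^2)$. By Chebyshev's inequality, a mean of $\bigO(\epsilon^{-2})$ probes lies in $(1\pm\epsilon/3)B_{xx}$ with probability at least $3/4$. The median of $\bigO(\log(2n/\delta))$ such means lies in this interval for all $x$, with probability at least $1-\delta/2$. Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, the claimed inequalities follow. Using $\delta/2$ in place of $\delta$ in Step~1 changes only the constants and makes the total failure probability at most $\delta$.

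\paragraph{Step 3: Cost} Let $I,I'$ be lists of length at most $m$. Once $(\mat A_{YY}+\tau\mat I)^{-1}$ is known, \eqref{eq:post} lets us multiply $\mat B_{II'}$ by a vector using $\bigO(m^2)$ entries and flops. Forming and factoring $\mat I+\mat B_{JJ}$ takes $\bigO(m^2)$ entries and $\bigO(m^3)$ flops. For each block $G$,
\[
 \vec a_G=\mat B_{GJ}(\mat L^{-\top}\boldsymbol\xi),\qquad
 \vec c_G=\mat B_{GG}\boldsymbol\zeta_G-\mat B_{GJ}\bigl(\mat L^{-\top}\mat L^{-1}(\mat B_{JG}\boldsymbol\zeta_G)\bigr),
\]
which costs $\bigO(m^2)$. There are at most $2n/m$ blocks. A probe thus takes $\bigO(nm)$ entries and $\bigO(nm+m^3)$ flops, and the algorithm draws $\bigO(\nu)$ probes.
\end{proof}

\subsection{Bounds for Reweighted GKS}\label{ssec:rgksproof}
In this subsection $\mat C=\mat V\t\mat V$, and $\mat M_Y$ is formed from the columns $\vec v_x$ of this factor. For a list $Y$ with $\rank(\mat M_Y)>k$, define the \emph{scores}
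\[
 g_x(Y):=\vec v_x\t(\mat M_Y+\tau\mat I)^{-1}\vec v_x,\qquad\tau=\tau^{(k)}(\mat M_Y).
\]
The next lemma plays the role of Nikolov's duality and rounding arguments~\cite{nikolov}. It shows that a list contains good designs whenever all scores are small.

\begin{lemma}\label{lem:pool}
Let $Y$ have length $N$ and satisfy $\rank(\mat M_Y)>k$. Let $\mu$ be the average of the $\binom Nk$ principal $k\times k$ minors of $\mat C_{YY}$. Then
\[
 \log\mu\ge\opt-k-k\log\Bigl(\frac Nk\max_xg_x(Y)\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mat C_{YY}$. Put $\tau=\tau^{(k)}(\mat M_Y)$ and $\Phi:=\tau^k\prod_{i=1}^N(1+\lambda_i/\tau)$.

Let $S$ be an optimal design. Write $\mat V_{:S}=\mat Q\mat R$, where $\mat Q$ has $k$ orthonormal columns, so that $(\det\mat R)^2=\det\mat C_{SS}$. By Hadamard's inequality and Cauchy's interlacing theorem,
\[
 \prod_{x\in S}g_x(Y)\ge\det\mat C_{SS}\cdot\det\bigl(\mat Q\t(\mat M_Y+\tau\mat I)^{-1}\mat Q\bigr)\ge\frac{\det\mat C_{SS}}{\prod_{i=1}^k(\lambda_i+\tau)}\ge\frac{e^{\opt}}{\Phi}.
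\]

Next, let $Z$ be a sum of independent Bernoulli variables with success probabilities $\lambda_i/(\lambda_i+\tau)$. Then $\E Z=k$ by the choice of $\tau$. The $k$th elementary symmetric polynomial of the $\lambda_i$ equals the sum $\binom Nk\mu$ of the principal minors. Hence $\Prob\{Z=k\}=\binom Nk\mu/\Phi$, and~\eqref{eq:hoeff} gives $\mu\ge\Phi\,(k/(eN))^k$. Combining the two bounds eliminates $\Phi$ and proves the claim.
\end{proof}

\begin{proof}[Proof of \Cref{thm:rgks}]
Put $\mat M_t:=\mat M_{Y_t}$. Since $\mat C\succeq\mat I$ and $Y_t$ contains $k+2$ distinct indices, $\mat M_t$ has at least $k+2$ eigenvalues that are $\ge1$. Thus $\tau_t=\tau^{(k)}(\mat M_t)$ exists, and $k\ge(k+2)/(1+\tau_t)$ gives $\tau_t\ge2/k$. Define
\[
 h^t_x:=\frac{g_x(Y_t)}{1+g_x(Y_t)}\in(0,1).
\]
By~\eqref{eq:post}, the variance estimated in round $t$ is $\tau_tg_x(Y_t)$. If that call to \Cref{alg:var} succeeds, the weight $w_x$ is multiplied by a factor between $1+\gamma h^t_x$ and $1+\gamma(1+\gamma)h^t_x$.

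\paragraph{Step 1: One round} Condition on the rounds before $t$, and let $\vec p$ be the current sampling distribution. Let $y_1,\dots,y_m$ be the draws in $Y_t$, and let $y_{m+1}$ be one more independent draw from $\vec p$. Put
\[
 \mat M^+:=\mat M_t+\vec v_{y_{m+1}}\vec v_{y_{m+1}}\t,\qquad\tau^+:=\tau^{(k+1)}(\mat M^+).
\]
By \Cref{lem:tau}, $\tau^+\le\tau_t$. Together with~\eqref{eq:sm}, this gives
\[
 h^t_{y_{m+1}}=\vec v_{y_{m+1}}\t(\mat M^++\tau_t\mat I)^{-1}\vec v_{y_{m+1}}\le\vec v_{y_{m+1}}\t(\mat M^++\tau^+\mat I)^{-1}\vec v_{y_{m+1}} .
\]
The pair $(\mat M^+,\tau^+)$ is symmetric in the $m+1$ draws, and $\sum_{i=1}^{m+1}\vec v_{y_i}\vec v_{y_i}\t\preceq\mat M^+$. By exchangeability,
\begin{equation}\label{eq:loo}
 \E\sum_xp_xh^t_x\le\frac{\E\,d(\mat M^+,\tau^+)}{m+1}=\frac{k+1}{m+1}=\gamma .
\end{equation}

\paragraph{Step 2: All rounds} Let $W_t$ be the total weight after round $t$, with $W_0=n$. Let $\mathcal A_t$ be the event that the first $t$ calls to \Cref{alg:var} succeed. By~\eqref{eq:loo},
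\[
 \E[W_t\mathbf 1_{\mathcal A_t}]\le\bigl(1+\gamma^2(1+\gamma)\bigr)\,\E[W_{t-1}\mathbf 1_{\mathcal A_{t-1}}].
\]
We have $\Prob(\mathcal A_T)\ge1-\delta/3$ and $\log(3n/\delta)\le\gamma^3T$. By Markov's inequality, with probability at least $1-2\delta/3$ the event $\mathcal A_T$ holds and
\[
 W_T\le(3n/\delta)\,e^{\gamma^2(1+\gamma)T}\le e^{\gamma^2(1+2\gamma)T}.
\]
Assume this from now on. For every $x$,
\[
 W_T\ge\prod_t(1+\gamma h^t_x)\ge(1+\gamma)^{\sum_th^t_x}.
\]
Using $\log(1+\gamma)\ge\gamma/(1+\gamma/2)$ and $\gamma\le1/8$, we obtain
\begin{equation}\label{eq:regret}
 \frac1T\sum_th^t_x\le\gamma(1+2\gamma)(1+\gamma/2)\le\gamma(1+3\gamma)=:\bar h\qquad\text{for all }x.
\end{equation}

\paragraph{Step 3: Pooling the samples} Let $\tau=\tau^{(k)}(\mat M_Y)$. Since $\mat M_Y=\sum_t\mat M_t$, \Cref{lem:tau} gives $\mat M_Y+\tau\mat I\succeq\sum_t(\mat M_t+\tau_t\mat I)$. By~\eqref{eq:min}, the convexity of $h\mapsto1/h$, and~\eqref{eq:regret},
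\[
 \frac1{g_x(Y)}\ge\sum_t\frac1{g_x(Y_t)}=\sum_t\Bigl(\frac1{h^t_x}-1\Bigr)\ge T\Bigl(\frac1{\bar h}-1\Bigr).
\]
The length of $Y$ is $N=T(q+1)(k+1)$. For $\gamma\le1/8$ we have $1/(1-\bar h)\le e^{2\gamma}$. Therefore
\[
 Ng_x(Y)\le(k+1)\frac{(1+\gamma)(1+3\gamma)}{1-\bar h}\le(k+1)e^{6\gamma}\qquad\text{for all }x.
\]
\Cref{lem:pool} and $k\log(1+1/k)\le1$ now give $\log\mu\ge\opt-(1+6\gamma)k-1$.

\paragraph{Step 4: Selecting the sensors} The principal minors of $\mat C_{YY}$ sum to $\binom Nk\mu$. Those smaller than $e^{-\gamma}\mu$ sum to at most $\binom Nke^{-\gamma}\mu$. So a volume sample has determinant below $e^{-\gamma}\mu$ with probability at most $e^{-\gamma}$. All $\lceil q\log(3/\delta)\rceil$ samples do so with probability at most $\delta/3$. With total probability at least $1-\delta$, the loss is thus at most $(1+7\gamma)k+1\le(1+\epsilon)k+1$. A sample has positive determinant, so its $k$ candidates are distinct.

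\paragraph{Step 5: Cost} Each $Y_t$ has length $(q+1)(k+1)=\bigO(k/\epsilon)$. The number $\tau_t$ is the unique positive eigenvalue of $k^{-1}\vec u\vec u\t-\diag(\lambda_i)$, where $u_i=\sqrt{\lambda_i}$, so it is found by a second small eigendecomposition. Since $\tau_t\ge2/k$, every call to \Cref{alg:var} has $R\le1+k(q+1)(k+1)(1+s)/2$. By \Cref{thm:var}, each of the $T=\softO(1)$ rounds takes $\softO(nk)$ entries and $\softO(nk+k^3)$ flops. Finally $N=\softO(k)$, so by \Cref{ssec:volume} the volume sampling takes $\softO(k^2)$ entries and $\softO(k^3)$ flops.
\end{proof}

\subsection{Bounds for Threshold Greedy}\label{ssec:greedyproof}
\begin{proof}[Proof of \Cref{thm:greedy}]
There are at most $P$ passes, so with probability at least $1-\delta/2$ all calls to \Cref{alg:var} succeed. By~\eqref{eq:gain} and concavity of the logarithm, the estimated gain of each $x\notin S$ then lies in $[\Delta_x(S),(1+\gamma)\Delta_x(S)]$.

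Call $x$ \emph{acceptable} if $\Delta_x(S)\ge\theta/(1+\gamma)$. Split the draws into runs, where a new run begins at the start of a pass or after an acceptance. There are at most $k+P$ runs, and $S$ and $U$ are fixed within a run. If more than half of $U$ is acceptable, a run reaches $r$ rejections with probability at most $2^{-r}$. So with probability at least $1-\delta/2$, every completed pass ends with at most half of $U$ acceptable. Assume that both events hold.

The next deletion removes all unacceptable elements, so $|U|$ at least halves from one pass to the next. Hence $U$ is empty after the last pass for a given threshold. Deleted elements have gain below $\theta$, and gains never increase. After threshold $\theta$ is finished, all gains are therefore below $\theta$. The first threshold equals the largest initial gain, so while $\theta$ is in use all gains are at most $(1+\gamma)\theta$.

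Since gains do not increase with $S$, we have $\opt-\phi_D(S)\le k\max_x\Delta_x(S)$. Each accepted element thus has gain at least
\[
 (1+\gamma)^{-2}\max_x\Delta_x(S)\ge\frac{1-2\gamma}k\,(\opt-\phi_D(S)).
\]
If $k$ elements are accepted, then $\opt-\phi_D(S)\le e^{-(1-2\gamma)}\opt\le(1/e+2\gamma)\opt$. Otherwise the loops end with all gains below $\gamma\log(1+s)/k\le\gamma\opt/k$, and $\phi_D(S)\ge(1-\gamma)\opt$. Padding does not decrease $\phi_D$. Since $2\gamma=\epsilon$, the guarantee follows.

There are at most $P=\softO(1)$ calls to \Cref{alg:var}, each with $m\le k$ and $R\le1+ks$. There are at most $r(k+P)=\softO(k)$ draws. If we maintain a Cholesky factor of $\mat C_{SS}$, each exact gain and each update costs $\bigO(k)$ entries and $\bigO(k^2)$ flops.
\end{proof}

\subsection{Lower Bounds on Entry Evaluations}\label{ssec:lowerproof}
\begin{proof}[Proof of \Cref{thm:lower}]
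We prove the two parts separately.

\paragraph{Part 1} Put $s=e^{L+1}$. Given a coloring of $[n]$, let $K_{xy}=s$ if $x$ and $y$ have the same color, and $K_{xy}=0$ otherwise. In the \emph{null instance}, candidates $1,\dots,k-1$ have colors $1,\dots,k-1$, and the others have independent uniform colors in $[k-1]$. For $x\ge k$, \emph{instance $x$} is obtained from the null instance by giving $x$ the new color $k$.

In instance $x$, we have $\opt\ge k\log(1+s)$. A design without $x$ has $\rank(\mat K_{SS})\le k-1$. By~\eqref{eq:amgm}, its value is at most
\[
 (k-1)\log\Bigl(1+\frac{sk}{k-1}\Bigr)\le(k-1)\log(1+s)+1 .
\]
Its loss therefore exceeds $L$. So on instance $x$, the algorithm selects $x$ with probability at least $1/2$.

Put $r=\lfloor(k-1)/2\rfloor$. Say that a run \emph{exposes} $x$ if it selects $x$ or evaluates more than $r$ off-diagonal entries involving $x$. Fix the random choices of the algorithm and the colors of all candidates other than $x$. This determines the run on instance $x$. Its first $r$ or fewer off-diagonal evaluations involving $x$ compare $x$ with at most $r$ colors. With probability at least $1/2$, the null color of $x$ is none of these. In that case the two runs agree until they stop or request evaluation number $r+1$ involving $x$. Consequently,
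\[
 \Prob\{\text{the null run exposes }x\}\ge\tfrac12\,\Prob\{\text{the run on instance $x$ exposes }x\}\ge\tfrac14 .
\]
Any run exposes at most $k+2Q/(r+1)\le k+4Q/k$ candidates. Summing over $x\ge k$ gives $(n-k+1)/4\le k+4Q/k$. For $n\ge9k$ this implies $2n/9\le n/9+4Q/k$, that is, $Q\ge nk/36$.

\paragraph{Part 2} By the Schur--Horn theorem~\cite{horn}, there is a $k\times k$ orthogonal projector $\mat P$ of rank $k-r$ with constant diagonal $1-r/k$. Give each candidate a type $t(x)\in[k]$, so that every type occurs at least $\lfloor n/k\rfloor$ times. For $u>0$, define
\[
 K^0_{xy}:=u^2P_{t(x)t(y)}+u\,\mathbf 1_{\{x=y\}} .
\]
Form $S^*$ by choosing one candidate of each type, independently and uniformly. Define $\mat K$ by replacing the second term on $S^*\times S^*$, which is $u\mat I_k$, with $(uk/r)(\mat I_k-\mat P)$. Then $\mat K\succeq\mat 0$, and $\mat K$ has the same constant diagonal as $\mat K^0$. The two matrices differ only at pairs of distinct elements of $S^*$. Moreover,
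\[
 \phi_D(S^*)=(k-r)\log(1+u^2)+r\log(1+uk/r).
\]
If $|S\cap S^*|\le1$, then $\mat K_{SS}$ is the sum of $u\mat I$ and a positive semidefinite matrix of rank at most $k-r$ and trace $(k-r)u^2$. By~\eqref{eq:amgm},
\[
 \phi_D(S)\le(k-r)\log(1+u+u^2)+r\log(1+u).
\]
The difference of the two right-hand sides tends to $r\log(k/r)$ as $u\to\infty$. Choose $u$ so that it exceeds $L$. A successful run must then select at least two elements of $S^*$.

Fix the random choices of the algorithm and run it on $\mat K^0$. This run evaluates at most $Q$ pairs, and its output contains $\binom k2$ pairs. Each pair of distinct candidates lies in $S^*$ with probability at most $\lfloor n/k\rfloor^{-2}$. If none of these pairs does, the run on $\mat K$ is identical and fails. Hence $1/2\le\bigl(Q+\binom k2\bigr)\lfloor n/k\rfloor^{-2}$, which is the claimed bound.

Finally, the function $z\mapsto z\log(k/z)$ equals $k/e$ at $z=k/e$, and its derivative is at least $-1$ on $[k/e,k]$. So $r=\lceil k/e\rceil<k$ gives $r\log(k/r)\ge k/e-1$.
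\end{proof}

\section{Conclusion}
We have shown that sensors for a Gaussian process can be placed with constant D-efficiency, with high probability, from $\softO(nk)$ covariance entries and in $\softO(nk+k^3)$ exact arithmetic operations. Up to the hidden factors, this is the cost of reading $k$ columns of the covariance matrix and evaluating the criterion once. In the worst case, the number of entries cannot be reduced below order $nk$. Any algorithm that reads a number of entries linear in $n$ must also accept a loss of order $k$. The variance estimator of \Cref{thm:var} does not depend on the design problem and can be used on its own in GP regression.

Several questions remain. The best loss per sensor at this cost lies asymptotically between $1/e$ and $1$, and we have not determined it. Our constants and the powers of $1/\epsilon$ are large, so it would be useful to tune the algorithms and compare them numerically with those of~\cite{cjs}. An analysis in floating-point arithmetic is also needed. Finally, the lower bounds concern general covariance matrices, and they do not exclude faster methods for particular kernels in low dimension.

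\end{document}
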